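# A Sharp Threshold for the Number of Correlations Needed in Gaussian Module Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An airline selects $m$ of $M$ simulator modules to make a pilot's expected lowest score small. Scores are jointly Gaussian, and the utility of a selection is the expected drop of its lowest score below a reference level that is at least every mean score. Existing methods assume that all correlations are known. We determine how many are needed. For each fixed $m\ge2$ we give a variational formula for a threshold $\alpha_m$. Every approximation ratio below $\alpha_m$ is attainable from $O(M)$ covariance entries, and every ratio above it requires $\Omega(M^2)$ entries. We prove that $\alpha_2=1/\sqrt2\le\alpha_m$ and $1-\alpha_m=\Theta(1/\ln m)$. The same threshold governs learning with unknown covariance. For bounded means and variances, the minimax $\alpha$-approximation regret over $T$ sessions is, up to a logarithmic factor, of order $\min\{T,M\}$ below the threshold, $\min\{T,M^2\}$ strictly between the threshold and one, and $\min\{T,M\sqrt T\}$ at $\alpha=1$. The results count measurements and do not restrict computation. The constant in the linear bound is exponential in a polynomial of $m$ and the inverse distance to the threshold.

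**Key words:** module design, correlated scores, query complexity, combinatorial bandits, lower bounds

## 1. Background

Time on a Full Flight Simulator is scarce, so a recurrent assessment covers only a few of the available modules. The manuscript *Module Design for Pilots Training with Full Flight Simulator* (Anonymous n.d., hereafter MD) proposes choosing the $m$ modules whose lowest score is smallest in expectation. It models scores as correlated Gaussians and states a $1-1/e$ guarantee for greedy selection. For unknown means it states a regret bound of order $\sqrt{mMT\ln T}$.

Both results take the covariance matrix as given. Yet an airline learns the correlation of two modules only by testing the same pilot on both, and a session covers at most $\binom m2$ of the $\binom M2$ pairs. We ask how good a selection can be if most pairs are never examined.

A small example shows that something must be lost. Let $m=2$, and let every score have mean 70 and standard deviation 10. The scores are independent, except that one unknown pair has correlation $-1$.

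**Table 1** Value of a selection when one pair is negatively correlated

| Selection | Correlation | Expected lowest score | Drop below 70 |
|---|---|---|---|
| The hidden pair | $-1$ | 62.02 | 7.98 |
| Any other pair | $0$ | 64.36 | 5.64 |

Finding the hidden pair takes order $M^2$ measurements, and any other pair achieves only a fraction $1/\sqrt2$ of its drop.

The main challenge is the converse. After $O(M)$ measurements almost the whole matrix is unknown, and its rank and structure are arbitrary. Nevertheless, we prove that for every $m$ the only obstacle is a single correlated group hidden among modules that look like its members. The worst loss from such a group defines a constant $\alpha_m$, and an optimistic oracle comes arbitrarily close to $\alpha_m$ with linearly many measurements.

This has two consequences for MD. First, no oracle that reads only the rows of its selected modules can guarantee more than $\alpha_m$, whatever its computing power. Second, for fixed $m$ and $\alpha<\alpha_m$, the known-covariance assumption can be removed while keeping regret of order $\sqrt{MT}$ up to logarithms. For $\alpha>\alpha_m$ it cannot. The range below the threshold always includes $1-1/e$.

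Section 2 discusses earlier work, and Section 3 defines the threshold. Section 4 gives the regret bounds, and Section 5 gives the oracle results behind them. Section 6 concludes. Proofs are in the Online Appendix.

## 2. Related works

**Subset selection.** For independent variables, maximizing the expected maximum admits approximation schemes (Chen et al. 2016, Mehta et al. 2020). The closest precedent for our question is Nemhauser and Wolsey (1978). For fixed cardinality, they determine the best ratio for general submodular maximization from a polynomial number of function values of prescribed degree. Their hard functions need not be Gaussian expected maxima. Our constant is a Gaussian relative of the correlation gap of Agrawal et al. (2010), with repeated variables allowed. Turning such a gap into an oracle lower bound is in the spirit of Vondrák (2013).

**Distance and kernel queries.** For $m=2$ and equal means, our problem is Euclidean diameter. The factor $\sqrt2$ is familiar there and is approached by enclosing-ball methods (Goel et al. 2001, Bădoiu and Clarkson 2003). We do not claim that case as new. Hiding one exceptional pair is a standard lower-bound device (see Indyk 1999), and Fernandez et al. (2019) count kernel entries for regression and clustering. We know of no earlier matching threshold for expected maxima with $m\ge3$. Our upper bound uses an energy increment argument of the kind found in weak regularity lemmas (Frieze and Kannan 1999).

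**Combinatorial MAB.** With independent arms and maximum reward, regret of order $\sqrt{MT}$ up to logarithms is attainable (Chen et al. 2016, Hu and Ghuge 2026). Online greedy methods handle dependent nonnegative rewards at ratio $1-1/e$ (Streeter and Golovin 2008). Degenne and Perchet (2016) and Perrault et al. (2020) treat known and unknown covariance, respectively. Their rewards are linear, so correlations do not affect which set is best. Our analysis at $\alpha=1$ uses standard optimism and change of measure (Lattimore and Szepesvári 2020).

## 3. Problem formulation

Let $2\le m\le M$, and let the scores $Y_1,\dots,Y_M$ be jointly Gaussian with covariance matrix $\Lambda$, possibly singular. Gaussian scores have no maximum, so we take $y_{\max}$ to be any reference level that is at least every mean score. Put

$$X_i=y_{\max}-Y_i,\qquad a_i=\mathbb E X_i\ge0,\qquad D_{ij}=\operatorname{Var}(X_i-X_j).$$

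We use the utility from Section 5 of MD:

$$U(S)=y_{\max}-\mathbb E\min_{i\in S}Y_i=\mathbb E\max_{i\in S}X_i,\qquad U^*=\max_{|S|=m}U(S).$$

All approximation ratios refer to $U$, and worst cases range over all admissible reference levels. We call $D$ the *increment matrix*. The utility depends only on the means and the increment matrix. We write $U(S;b,D')$ for its value under means $b$ and increment matrix $D'$.

**Definition 1.** A *template* is a pair $(A,\xi)$ of independent Gaussian vectors in $\mathbb R^m$ with $\mathbb EA_i\ge0$ and $\mathbb E\xi_i=0$. Let $r_i^2=\operatorname{Var}\xi_i$. For a list $\pi$ of indices from $\{1,\dots,m\}$, with repetitions allowed, set

$$Z^\pi_j=A_{\pi(j)}+r_{\pi(j)}g_j,$$

where the $g_j$ are independent standard normals, independent of $(A,\xi)$. Define

$$W=\mathbb E\max_{i\le m}(A_i+\xi_i),\qquad V=\max_{\pi\text{ of length }m}\mathbb E\max_{j\le m}Z^\pi_j,\qquad \alpha_m=\inf_{(A,\xi):\,W>0}\frac VW. \tag{1}$$

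Here $A$ describes skills shared by many modules, and $\xi$ describes effects specific to $m$ particular modules. These particular modules are worth $W$. The best selection of substitutes, which share the skills but have independent specific effects, is worth $V$. Formula (1) is a finite-dimensional problem that does not involve $M$.

## 4. Combinatorial MAB with Unknown Score Correlations

### 4.1. Model Formulation

In session $t$, a possibly randomized policy chooses a set $S_t$ of $m$ modules. It then observes their scores for a new, independent pilot. Neither the means nor $\Lambda$ are known. For $0<\alpha\le1$, define

$$\mathrm{Reg}_\alpha(T)=\mathbb E\sum_{t=1}^T\bigl(\alpha U^*-U(S_t)\bigr)^+.$$

As in MD, each gap is truncated at zero. Let $\mathcal R_\alpha(M,T)$ be the minimax value of this regret over instances with $0\le a_i\le1$ and $\Lambda_{ii}\le1$.

### 4.2. Regret bounds

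**Theorem 1.** *Fix $m\ge2$ and $\alpha\in(0,1]$ with $\alpha\ne\alpha_m$. Let*

$$\rho(M,T)=\begin{cases}\min\{T,M\},&\alpha<\alpha_m,\\ \min\{T,M^2\},&\alpha_m<\alpha<1,\\ \min\{T,M\sqrt T\},&\alpha=1.\end{cases}$$

*There are constants $c,C>0$, depending only on $m$ and $\alpha$, such that for all $M\ge m^2$ and $T\ge1$,*

$$c\,\rho(M,T)\le\mathcal R_\alpha(M,T)\le C\rho(M,T)\ln(MT).$$

Below the threshold, $\rho(M,T)\le\sqrt{MT}$, so the rate stated in MD survives up to logarithms without knowledge of $\Lambda$. Above the threshold, take $T=M^2$. That rate would give $O(M^{3/2}\sqrt{\ln M})$, but every policy incurs regret $\Omega(M^2)$ on some instance.

The policy for $\alpha<\alpha_m$ runs the oracle of the next section. It estimates each requested pair from $O(\ln(MT))$ sessions and then keeps playing the returned set.

## 5. Limits of α-Approximation Oracles

### 5.1. The Threshold

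Here an oracle is given all means and variances and may read off-diagonal entries of $\Lambda$ adaptively. Reading $\Lambda_{ij}$ is equivalent to reading $D_{ij}$. Computation is unrestricted.

**Theorem 2.** *Let $2\le m\le M$.*

1. ***Below the threshold.*** *For every $\varepsilon\in(0,1)$, a deterministic oracle reads at most $\exp\{(m/\varepsilon)^{O(1)}\}\,M$ entries and always returns a set with $U(S)\ge(\alpha_m-\varepsilon)U^*$.*
2. ***Above the threshold.*** *Let $\alpha>\alpha_m$. Suppose that a randomized oracle reads at most $q$ entries and, on every instance, achieves $U(S)\ge\alpha U^*$ with probability at least $1/2$. Then*
$$q\ge\frac12\left\lfloor\frac Mm\right\rfloor^2-\binom m2.$$
*This holds even if all correlations are promised to be positive.*

The greedy, Improvement-based and Mixed oracles of MD can all be run from the diagonal of $\Lambda$ and the rows of the selected modules. They need at most $mM$ off-diagonal entries, so part 2 bounds their worst-case ratios by $\alpha_m$.

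### 5.2. An Optimistic Oracle

To serve Theorem 1 as well, the oracle accepts inexact measurements $\widehat D_{ij}$. Given a tolerance $\eta$, call $D'$ *consistent* if it is the increment matrix of some Gaussian vector and

$$|\widehat D_{ij}-D'_{ij}|\le\eta D'_{ij}$$

for every pair measured so far. Each pair is measured at most once.

**Algorithm 1** Optimistic Completion Oracle

*Input:* mean estimates $b$, tolerance $\eta$, number of rounds $K$.

1. Measure every pair containing module 1.
2. For $k=1,\dots,K$:
   - Choose $(S_k,D^k)$ to maximize $U(S;b,D')$ over $|S|=m$ and consistent $D'$.
   - Measure every pair that meets $S_k$.
3. Take any consistent $D'$. Return an $m$-subset of $S_1\cup\dots\cup S_K$ that maximizes $U(S;b,D')$.

After step 1, the consistent matrices form a compact set, so the maxima exist. If that set becomes empty, the algorithm returns an arbitrary selection.

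**Proposition 1.** *For $\varepsilon\in(0,1)$, set*

$$n=\lceil1100\,m\ln m/\varepsilon^2\rceil,\qquad\eta=1/n,\qquad K=2n^{2m+2}(16m^3n^4)^{16m^6n^8}.$$

*Suppose that $|b_i-(a_i-a_1)|\le\eta\sqrt{D_{1i}}$ for all $i$, and that every measurement satisfies $|\widehat D_{ij}-D_{ij}|\le\eta D_{ij}$. Then Algorithm 1 measures at most $(mK+1)M$ pairs and returns a set with $U(S)\ge(\alpha_m-\varepsilon)U^*$.*

The sets $S_k$ may all be poor. However, among many rounds we can find several whose sets share a common component and are otherwise nearly uncorrelated with one another. By the last of these rounds, the measurements have revealed that component, so optimism can only concern the remaining effects. The optimistic model is then close to a template. Modules taken from different rounds supply the independent substitutes in (1).

### 5.3. Size of the Threshold

Let $\Phi$ be the standard normal distribution function, and let $\psi(z)=\mathbb E(g-z)^+$ for a standard normal $g$.

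**Theorem 3.** *For $m\ge2$ and $z=\Phi^{-1}(m/(m+1))$,*

$$\max\left\{\frac1{\sqrt2},\ \frac z{z+m\psi(z)}\right\}\le\alpha_m\le\sqrt{1-\frac1m}.$$

*In particular, $\alpha_2=1/\sqrt2$. Moreover,*

$$\frac{3-2\sqrt2}{2\pi}\le\liminf_{m\to\infty}(1-\alpha_m)\ln m\le\limsup_{m\to\infty}(1-\alpha_m)\ln m\le\frac12.$$

For $m=20$, the largest session in the experiments of MD, this gives $0.80<\alpha_{20}<0.98$.

## 6. Conclusion

For fixed session size, increasing the number of measured correlations from linear to any $o(M^2)$ does not raise the limiting worst-case ratio. The final $\Theta(1/\ln m)$ fraction of the utility requires quadratically many measurements.

Algorithm 1 establishes this limit but is not a practical procedure. We leave open whether its constant can be made polynomial in $m/\varepsilon$. We also leave open the exact value of $\alpha_m$ for $m\ge3$ and the complexity at $\alpha=\alpha_m$.

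## References

Agrawal S, Ding Y, Saberi A, Ye Y (2010) Correlation robust stochastic optimization. *Proc. SODA*. arXiv:0902.1792.

Anonymous (n.d.) Module design for pilots training with Full Flight Simulator. Manuscript submitted to *Operations Research*.

Bădoiu M, Clarkson KL (2003) Smaller core-sets for balls. *Proc. SODA*.

Chatterjee S (2005) An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chen W, Hu W, Li F, Li J, Liu Y, Lu P (2016) Combinatorial multi-armed bandit with general reward functions. arXiv:1610.06603.

Degenne R, Perchet V (2016) Combinatorial semi-bandit with known covariance. *Proc. NIPS*.

Ehrhard A (1983) Symétrisation dans l'espace de Gauss. *Math. Scand.* 53:281–301.

Fernandez M, Woodruff DP, Yasuda T (2019) Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. arXiv:1905.06394.

Frieze A, Kannan R (1999) Quick approximation to matrices and applications. *Combinatorica* 19(2):175–220.

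Goel A, Indyk P, Varadarajan K (2001) Reductions among high dimensional proximity problems. *Proc. SODA*.

Hu T, Ghuge R (2026) Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320.

Indyk P (1999) Sublinear time algorithms for metric space problems. *Proc. STOC*.

Lattimore T, Szepesvári C (2020) *Bandit Algorithms* (Cambridge University Press).

Mehta A, Nadav U, Psomas A, Rubinstein A (2020) Hitting the high notes: Subset selection for maximizing expected order statistics. arXiv:2012.07935.

Nemhauser GL, Wolsey LA (1978) Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.* 3(3):177–188.

Perrault P, Perchet V, Valko M (2020) Covariance-adapting algorithm for semi-bandits with application to sparse rewards. *Proc. COLT*. arXiv:2604.13738.

Plackett RL (1954) A reduction formula for normal multivariate integrals. *Biometrika* 41:351–360.

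Streeter M, Golovin D (2008) An online algorithm for maximizing submodular functions. *Proc. NIPS*.

Vondrák J (2013) Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.* 42(1):265–304.

# Online Appendix

We use the following form of the Sudakov–Fernique inequality throughout.

**Lemma EC.1 (Chatterjee 2005, Theorem 1.2).** *Let $Z,Z'$ be Gaussian vectors in $\mathbb R^m$ with the same mean vector and increment matrices $D,D'$. Then*

$$\bigl|\mathbb E\max_iZ_i-\mathbb E\max_iZ_i'\bigr|\le\sqrt{\max_{i,j}|D_{ij}-D'_{ij}|\,\ln m}.$$

*If $D\le D'$ entrywise, then $\mathbb E\max_iZ_i\le\mathbb E\max_iZ'_i$.*

Changing each mean by at most $\eta$ changes an expected maximum by at most $\eta$. Also, $k$ centered Gaussians of variance at most one have expected maximum at most $\sqrt{2\ln k}$.

## EC.1. Proof of Proposition 1

The first lemma finds the common component.

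**Lemma EC.2.** *Let $m,n\ge2$ and $L=2n^2(16m^3n^4)^{16m^6n^8}$. Consider at least $L$ tuples $(x^k_1,\dots,x^k_m)$ of vectors in the unit ball of a Hilbert space, with repetitions allowed. There are a set $I$ of $n$ indices and a positive semidefinite $m\times m$ matrix $B$ such that*

$$|\langle x_i^k,x_j^l\rangle-B_{ij}|\le1/n\quad\text{for all }i,j\le m\text{ and all distinct }k,l\in I.$$

*Proof.* Let $\delta=1/(2m^2n^4)$. Concatenate the $k$th tuple into one vector $z^k$, so that $\|z^k\|^2\le m$. For a finite index set $J$, let $\mathbb E_k$ denote averaging over $J$, and put $\bar z=\mathbb E_kz^k$. Call $J$ *flat* if

$$\mathbb E_k\langle z^k-\bar z,u\rangle^2\le\delta\quad\text{for every unit vector }u.$$

Suppose that $u$ violates this condition, and put $y_k=\langle z^k-\bar z,u\rangle$. Then $\mathbb E_ky_k=0$ and $|y_k|\le2\sqrt m$, so $\mathbb E_k|y_k|\ge\delta/(2\sqrt m)$.

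Split $J$ according to whether $y_k>0$. Let $p_\pm$ be the proportions of the two parts and $\bar z_\pm$ their means. Each part contributes half of $\mathbb E_k|y_k|$, so $p_\pm\ge\delta/(8m)$. Furthermore,

$$\sum_\pm p_\pm\|\bar z_\pm\|^2-\|\bar z\|^2=\sum_\pm p_\pm\|\bar z_\pm-\bar z\|^2\ge(\mathbb E_k|y_k|)^2\ge\frac{\delta^2}{4m}.$$

Thus passing to one of the parts increases the squared norm of the mean by at least $\delta^2/(4m)$. That squared norm never exceeds $m$. Starting from $L$ indices, we therefore reach a flat set $J$ within $4m^2/\delta^2$ steps, and

$$|J|\ge L(\delta/(8m))^{4m^2/\delta^2}=2n^2.$$

Write the mean over $J$ as $(v_1,\dots,v_m)$, and put $B_{ij}=\langle v_i,v_j\rangle$. For independent uniform $k,l\in J$,

$$\langle x_i^k,x_j^l\rangle-B_{ij}=\langle x_i^k-v_i,x_j^l\rangle+\langle v_i,x_j^l-v_j\rangle.$$

By flatness, each term has second moment at most $\delta$. The first term has conditional mean zero given $l$, so the sum has second moment at most $2\delta$. Its absolute value exceeds $1/n$ with probability at most $2\delta n^2$.

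Draw $n$ independent uniform indices from $J$. The probability that some required inequality fails is at most $\binom n2m^2\cdot2\delta n^2\le1/2$. The probability of a repeated index is at most $\binom n2/|J|\le1/4$. Hence a suitable $I$ exists. ∎

*Proof of Proposition 1.* The count of measured pairs is immediate. We prove the guarantee in five steps.

**(a) Normalization.** We have $a_i\le U^*$. Since $m\ge2$ and the means are nonnegative,

$$U^*\ge\mathbb E\max\{X_i,X_j\}\ge\tfrac12\mathbb E|X_i-X_j|\ge\sqrt{D_{ij}/(2\pi)}.$$

If $U^*=0$, every selection is optimal. Otherwise, rescale so that $U^*=1/\sqrt{2\pi}$. Then all $a_i$ and $D_{ij}$ lie in $[0,1]$. Add $a_1$ to every $b_i$, so that $|b_i-a_i|\le\eta$. Neither change affects the algorithm's choices.

The true $D$ is always consistent. Since $\eta\le1/4$, every consistent $D'$ satisfies

$$|D'_{pq}-D_{pq}|\le4\eta\quad\text{on measured pairs}. \tag{EC.1}$$

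By the choice of $(S_k,D^k)$,

$$U(S_k;a,D^k)\ge U^*-2\eta\quad\text{for every }k. \tag{EC.2}$$

Represent $D$ by vectors $x_p$ with $x_1=0$ and $\|x_p-x_q\|^2=D_{pq}$. They lie in the unit ball, and

$$\langle x_p,x_q\rangle=(D_{1p}+D_{1q}-D_{pq})/2. \tag{EC.3}$$

**(b) Choosing similar rounds.** Order each $S_k$ arbitrarily, and record $(a_p,D_{1p})$ for each of its $m$ members. Divide $[0,1]^{2m}$ into $n^{2m}$ cubes of side $\eta$. At least $K/n^{2m}=L$ records lie in one cube.

Apply Lemma EC.2 to these rounds. We obtain rounds $k_1<\dots<k_n$ and a positive semidefinite matrix $B$. Write $s(l,i)$ for the $i$th member of $S_{k_l}$. For all $i,j$ and all $l\ne l'$,

$$|\langle x_{s(l,i)},x_{s(l',j)}\rangle-B_{ij}|\le\eta, \tag{EC.4}$$

$$|a_{s(l,i)}-a_{s(l',i)}|\le\eta,\qquad\bigl|\|x_{s(l,i)}\|^2-\|x_{s(l',i)}\|^2\bigr|\le\eta. \tag{EC.5}$$

**(c) The last optimistic model contains the common component.** Represent $D^{k_n}$ by vectors $x'_p$ with $x'_1=0$. By (EC.1), $\|x_p'\|^2\le1+4\eta\le2$.

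Every pair meeting $S_{k_1}\cup\dots\cup S_{k_{n-1}}$ was measured before round $k_n$. Hence (EC.1), (EC.3) and (EC.4) give

$$|\langle x'_{s(l,i)},x'_{s(l',j)}\rangle-B_{ij}|\le7\eta\quad(l\ne l').$$

Let $Q_{ij}=\langle x'_{s(n,i)},x'_{s(n,j)}\rangle$. For $c\in\mathbb R^m$ with $\|c\|_1=1$, put

$$\beta=c^\top Bc\ge0,\qquad y_l=\sum_ic_ix'_{s(l,i)},\qquad\bar y=\frac1{n-1}\sum_{l<n}y_l.$$

Then $\|y_l\|^2\le2$, and $|\langle y_l,y_{l'}\rangle-\beta|\le7\eta$ for $l\ne l'$. It follows that

$$\|\bar y\|^2\le\beta+7\eta+\frac2{n-1}\le\beta+10\eta.$$

Therefore

$$0\le\|y_n-\bar y\|^2\le c^\top Qc-2(\beta-7\eta)+\beta+10\eta=c^\top(Q-B)c+24\eta.$$

Since $\|c\|_1^2\le m\|c\|_2^2$, the matrix $Q-B+\gamma I$ is positive semidefinite for $\gamma=24m\eta$.

**(d) Building a template and realizing its substitutes.** Let $\bar a_i=a_{s(n,i)}\ge0$. Take independent vectors

$$A\sim\mathcal N(\bar a,B),\qquad\xi\sim\mathcal N(0,Q-B+\gamma I).$$

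Their sum has covariance $Q+\gamma I$. By Lemma EC.1 and (EC.2), this template has $W\ge U^*-2\eta>0$. By (1), some list $\pi$ of length $m$ satisfies

$$\mathbb E\max_jZ_j^\pi\ge\alpha_m(U^*-2\eta).$$

The variable $Z_j^\pi$ has mean $\bar a_{\pi(j)}$ and variance $Q_{\pi(j)\pi(j)}+\gamma$. For $j\ne j'$, its covariance with $Z^\pi_{j'}$ is $B_{\pi(j)\pi(j')}$.

Since $n\ge m$, we may choose the modules $p_j=s(j,\pi(j))$ for $j=1,\dots,m$, each from a different round. By (EC.1), (EC.4) and (EC.5):

- $a_{p_j}$ is within $\eta$ of $\mathbb EZ_j^\pi$;
- $\langle x_{p_j},x_{p_{j'}}\rangle$ is within $\eta$ of $\operatorname{Cov}(Z_j^\pi,Z_{j'}^\pi)$ for $j\ne j'$;
- $\|x_{p_j}\|^2$ is within $5\eta+\gamma$ of $\operatorname{Var}Z_j^\pi$.

These statements remain valid if some $p_j$ coincide. The increment matrices of $(X_{p_j})_{j\le m}$ and $Z^\pi$ thus differ entrywise by at most $12\eta+2\gamma\le54m\eta$.

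Extend $\{p_1,\dots,p_m\}$ to an $m$-subset $P$ of $\bigcup_kS_k$. Lemma EC.1 gives

$$U(P)\ge\alpha_mU^*-3\eta-\sqrt{54m\eta\ln m}.$$

Here we used $\alpha_m\le1$, which follows by taking $\xi=0$ in (1).

**(e) The final selection.** All pairs in $\bigcup_kS_k$ have been measured. By (EC.1) and Lemma EC.1, step 3 evaluates each candidate with error at most $\eta+2\sqrt{\eta\ln m}$. The returned set $S$ therefore satisfies

$$\alpha_mU^*-U(S)\le5\eta+\sqrt{54m\eta\ln m}+4\sqrt{\eta\ln m}\le13\sqrt{m\eta\ln m}\le\frac{13\varepsilon}{\sqrt{1100}}\le\varepsilon U^*.$$

This proves the proposition. ∎

## EC.2. Proof of Theorem 2

Part 1 is Proposition 1 with exact measurements.

For part 2, choose a template with $V<\alpha W$. Adding the same independent centered Gaussian to every $A_i$ changes neither $V$ nor $W$. If its variance is large enough, all correlations in the instances below are positive. After rescaling, we may also assume that each $A_i+\xi_i$ has mean and variance at most one.

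Partition the modules into $m$ groups, each of size at least $N=\lfloor M/m\rfloor$. Define two kinds of instance.

- In the *null instance*, module $p$ in group $i$ has $X_p=A_i+r_ig_p$, where the $g_p$ are independent standard normals, independent of $(A,\xi)$.
- In the *planted instance*, choose one module $p_i$ from each group, uniformly and independently. Replace $X_{p_i}$ by $A_i+\xi_i$.

The planted instance has $U^*\ge W$. Any set containing at most one planted module has the same joint law in both instances. If such a set has size $m$, that law is the law of some $Z^\pi$, so its utility is at most $V<\alpha U^*$.

In particular, the instances have the same means and variances, and their covariances differ only on pairs of planted modules. Any fixed pair consists of planted modules with probability at most $1/N^2$.

Fix the oracle's random seed and run it on the null instance. List the pairs that it reads and the $\binom m2$ pairs in its output. With probability at least $1-(q+\binom m2)/N^2$ over the planting, no listed pair is planted. In that case the oracle behaves identically on the planted instance and fails. Averaging over the seed, success probability at least $1/2$ requires $q+\binom m2\ge N^2/2$. ∎

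## EC.3. Proof of Theorem 3

### EC.3.1. Lower bounds on the threshold

Fix a template. Let $Z=Z^\pi$ for $\pi=(1,\dots,m)$, and put $Z'=\mathbb EA+\sqrt2(Z-\mathbb EA)$. Since $\operatorname{Var}(\xi_i-\xi_j)\le2(r_i^2+r_j^2)$, the increment matrix of $Z'$ dominates that of $A+\xi$. Also, $Z'\le\sqrt2Z$ coordinatewise because $\mathbb EA\ge0$. Lemma EC.1 gives $W\le\sqrt2V$.

For the second bound we use the inequality of Ehrhard (1983). If $\mu$ is standard Gaussian measure, $C,C'$ are nonempty open convex sets and $0<\lambda<1$, then

$$\Phi^{-1}\bigl(\mu(\lambda C+(1-\lambda)C')\bigr)\ge\lambda\Phi^{-1}(\mu(C))+(1-\lambda)\Phi^{-1}(\mu(C')).$$

**Lemma EC.3.** *Let $m\ge2$, let $Z_1,\dots,Z_{m+1}$ be jointly Gaussian with nonnegative means, and let $z=\Phi^{-1}(m/(m+1))$. For some $i$,*

$$\mathbb E\max_jZ_j\le\left(1+\frac{\psi(z)}z\right)\mathbb E\max_{j\ne i}Z_j.$$

*Proof.* At most one coordinate is the strict maximum. So for some $i$, the variable $F=Z_i-\max_{j\ne i}Z_j$ satisfies $\Pr(F>0)\le1/(m+1)$. Deleting coordinate $i$ lowers the expected maximum by $\mathbb EF^+$, so we may assume $\Pr(F>0)>0$.

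Then $F$ is a nonconstant concave function of a standard Gaussian vector, and hence is unbounded below. Apply Ehrhard's inequality to its superlevel sets. The function $h(u)=\Phi^{-1}(\Pr(F>u))$ is finite and concave on $(-\infty,\sup F)$, an interval containing zero.

We have $h(0)\le-z$, and $h(u)\to\infty$ as $u\to-\infty$. A supporting line at zero therefore gives $h(u)\le-z-\beta u$ for some $\beta>0$. Thus $F$ is stochastically dominated by $(g-z)/\beta$. Consequently,

$$\mathbb EF^+\le\frac{\psi(z)}\beta,\qquad\frac z\beta\le-\mathbb EF\le\mathbb E\max_{j\ne i}Z_j,$$

where the last step uses $\mathbb EZ_i\ge0$. Eliminating $\beta$ proves the lemma. ∎

By Lemma EC.3, every list of length $m+1$ has expected maximum at most $(1+\psi(z)/z)V$. Let $\pi$ attain $V$. Pointwise,

$$\max_i(A_i+\xi_i)\le\max_jZ_j^\pi+\sum_{i=1}^m\Bigl(A_i+\xi_i-\max_jZ_j^\pi\Bigr)^+.$$

For each $i$, the vector $(Z^\pi,A_i+\xi_i)$ has the law associated with the extended list $(\pi,i)$. Each summand therefore has expectation at most $V\psi(z)/z$. Hence $W\le(1+m\psi(z)/z)V$, as required.

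Finally, with $\phi$ the standard normal density,

$$\psi(z)=\int_z^\infty\Phi(-u)\,du\le\int_z^\infty\frac{\phi(u)}u\,du\le\frac1{(m+1)z}.$$

So $1-\alpha_m\le z^{-2}$. Since $z^2\sim2\ln m$, the bound on the limit superior follows.

### EC.3.2. Upper bounds on the threshold

Below, all $G_j$ and $h_j$ are independent standard normals.

First take $A=0$ and $\xi_i=\sqrt{m/(m-1)}\,(h_i-\bar h)$, where $\bar h$ is the average of $h_1,\dots,h_m$. Then every $r_i=1$, so $V=\mathbb E\max_ih_i$ and $W=\sqrt{m/(m-1)}\,V$. This gives $\alpha_m\le\sqrt{1-1/m}$.

For large $m$, put

$$n=\lfloor m/2\rfloor,\qquad t=\sqrt{2\ln n},\qquad\kappa=(\sqrt2-1)/\sqrt\pi,\qquad s=2\kappa/t.$$

Form $n$ blocks by setting

$$A_{2j-1}=A_{2j}=G_j,\qquad\xi_{2j-1}=-\xi_{2j}=sh_j.$$

If $m$ is odd, let coordinate $m$ repeat coordinate 1. Then $W=f(s)$, where

$$f(\lambda)=\mathbb E\max_{j\le n}(G_j+\lambda|h_j|).$$

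The function $f$ is convex. Its right derivative at zero is $\sqrt{2/\pi}$, because the index of the largest $G_j$ is independent of the $h_j$. Hence

$$f(s/\sqrt2)\le W-\kappa s. \tag{EC.6}$$

Suppose that a list of length $m$ uses block $j$ exactly $k_j$ times. If $m$ is odd, add a new independent block used once, which can only increase the maximum. There are now $n'=\lceil m/2\rceil$ blocks, and $\sum_jk_j=2n'$. The maximum has distribution function $\prod_jF_{k_j}(y)$, where

$$F_k(y)=\mathbb E\bigl[\Phi((y-G_1)/s)^k\bigr].$$

By Hölder's inequality, $F_k(y)$ is log-convex in $k\ge0$. Thus $\prod_jF_{k_j}(y)\ge F_2(y)^{n'}$. It follows that $V\le v(n')$, where $v(k)$ is the expected maximum of $k$ independent variables with distribution function $F_2$.

The increments $v(k+1)-v(k)=\int F_2^k(1-F_2)$ decrease in $k$, and $v(1)\ge0$. Therefore $v(n')\le v(n)\,n/(n-1)$.

The identity $\max\{g,g'\}=(g+g')/2+|g-g'|/2$ shows that $F_2$ is the distribution function of

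$$\sqrt{1+s^2/2}\,G_1+(s/\sqrt2)|h_1|.$$

Using $\sqrt{1+s^2/2}\le1+s^2/4$ and (EC.6), we obtain

$$v(n)\le f(s/\sqrt2)+s^2t/4\le W-\kappa^2/t.$$

Also, $W\le t+s\sqrt{2\ln(2n)}=t+O(1)$. Consequently,

$$\alpha_m\le\frac n{n-1}\left(1-\frac{\kappa^2}{tW}\right)\le1-\frac{\kappa^2/2-o(1)}{\ln m}.$$

Since $\kappa^2=(3-2\sqrt2)/\pi$, the proof is complete. ∎

## EC.4. Proof of Theorem 1

On the class considered, $0\le U(S)\le1+\sqrt{2\ln m}$. Constants in this section may depend on $m$ and $\alpha$.

### EC.4.1. Upper bounds

We use the standard normal and chi-square tail bounds in the following form. Take $N\ge2$ independent samples from a Gaussian with variance $d$, and let $0<\eta\le1/2$. Except with probability $4e^{-N\eta^2/16}$, the sample mean has error at most $\eta\sqrt d$ and the unbiased sample variance has error at most $\eta d$. Put $H=16\ln(4M^2T^2)$.

**(a) The case $\alpha<\alpha_m$.** Run Algorithm 1 with the parameters of Proposition 1 for $\varepsilon=\alpha_m-\alpha$. To measure $\{i,j\}$, hold $\lceil H/\eta^2\rceil$ fresh sessions containing both modules, and take the sample variance of $X_i-X_j$. Let $b_i$ be the sample mean of $X_i-X_1$ from step 1, with $b_1=0$. When the algorithm ends, play its output in all remaining sessions.

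The hypotheses of Proposition 1 hold with probability at least $1-1/T$. In that event the returned set incurs no regret. Exploration takes $O(MH)$ sessions, so the regret is $O(\min\{T,MH\})$.

**(b) The case $\alpha_m<\alpha<1$.** Take the tolerance $\eta$ for $\varepsilon=1-\alpha$, and measure all pairs in the same way. Then keep playing a best set under $b$ and any consistent matrix. By the error bound in step (e) of Section EC.1, this set has utility at least $\alpha U^*$ with probability at least $1-1/T$. The regret is $O(\min\{T,M^2H\})$.

**(c) The case $\alpha=1$.** Call an instance $(b,D')$ in the class *plausible* if both of the following hold:

- for each module observed $N\ge4H$ times, $b_i$ is within $\sqrt{H/N}$ of the sample mean of $X_i$;
- for each pair observed together $N\ge4H$ times, $|\widehat D_{ij}-D'_{ij}|\le\sqrt{H/N}\,D'_{ij}$.

In each session, play a set maximizing $U(S;b,D')$ over plausible instances. If there is none, play any set.

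Each set is chosen before its scores are drawn, so the successive observations of any fixed module or pair are independent and identically distributed. A union bound over modules, pairs and counts shows that the true instance is always plausible with probability at least $1-1/T$. Work on this event.

Let $N_t$ be the smallest previous count among pairs in $S_t$, and put $\eta_t=\sqrt{H/N_t}$, with $\eta_t=\infty$ if $N_t=0$. If $\eta_t\le1/2$, the chosen instance satisfies $|b_i-a_i|\le2\eta_t$ and $D'_{ij}\le(1+2\eta_t)^2D_{ij}$ on $S_t$. By optimism, Lemma EC.1 and $a\ge0$,

$$U^*\le2\eta_t+\mathbb E\max_{i\in S_t}\{a_i+(1+2\eta_t)(X_i-a_i)\}\le2\eta_t+(1+2\eta_t)U(S_t).$$

Thus every session has regret $O(\min\{1,\eta_t\})$.

Charge session $t$ to a pair attaining $N_t$. When a pair is charged for the $j$th time, its count is at least $j-1$. A pair $P$ charged $T_P$ times therefore contributes at most $3\sqrt{HT_P}$ to $\sum_t\min\{1,\eta_t\}$. Since $\sum_PT_P=T$, the Cauchy–Schwarz inequality gives regret $O(M\sqrt{HT})$. The bound $O(T)$ also holds.

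### EC.4.2. Lower bounds

**(a) The case $\alpha<\alpha_m$.** Let $X_p=1$ for one uniformly random module $p$, and let all other $X_i=0$. With probability at least $1/2$, the first $\min\{T,\lfloor M/(2m)\rfloor\}$ sessions all miss $p$. Each such session has regret $\alpha$.

**(b) The case $\alpha_m<\alpha<1$.** Use the instances of Section EC.2, and put $T_0=\min\{T,\lfloor N^2/m^2\rfloor\}$ with $N=\lfloor M/m\rfloor$. Let $E$ be the event that none of the first $T_0$ sessions contains two planted modules.

A session containing at most one planted module has the same observation law as under the null instance. Hence, for each fixed planting, $E$ has the same probability under both instances. Under the null instance the policy's choices are independent of the planting. Averaging over the planting gives

$$\Pr(E)\ge1-T_0\binom m2\Big/N^2\ge\frac12.$$

On $E$, each of these sessions has regret at least $\alpha W-V>0$. Some planted instance therefore has regret at least $T_0(\alpha W-V)/2=\Omega(\min\{T,M^2\})$.

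**(c) The case $\alpha=1$.** Let instance 0 consist of independent standard normals. For a pair $P$, let instance $P$ differ only in that this pair has correlation $-\theta$, where $0<\theta\le1/2$.

The derivative of the standard bivariate normal distribution function with respect to its correlation $r$ equals its density $\phi_r$ (Plackett 1954). Under instance $P$, the sets containing $P$ therefore exceed all other sets in utility by

$$\int_{\mathbb R}\Phi(y)^{m-2}\int_{-\theta}^0\phi_r(y,y)\,dr\,dy\ge\frac\theta{2\pi}\int_{\mathbb R}\Phi(y)^{m-2}e^{-2y^2}dy=:c_m\theta.$$

Let $T_P$ count the sessions containing $P$, and put $\tau=\binom m2/\binom M2\le(m/M)^2\le1/4$. The average of $\mathbb E_0T_P$ over all pairs is $\tau T$.

A session containing $P$ contributes

$$\frac{\theta^2}{1-\theta^2}+\frac12\ln(1-\theta^2)\le\theta^2$$

to the Kullback–Leibler divergence $\mathrm{KL}(\Pr_0\,\|\,\Pr_P)$, and other sessions contribute zero. By the chain rule and the inequalities of Pinsker and Jensen, the average of $\mathbb E_PT_P$ is at most

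$$\tau T+T\sqrt{\theta^2\tau T/2}.$$

Choose $\theta=\min\{1/2,(8\tau T)^{-1/2}\}$. This average is then at most $T/2$. Some instance $P$ therefore has regret at least $c_m\theta T/2=\Omega(\min\{T,M\sqrt T\})$. ∎
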